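# Edge-Cover Width in Datalog: Exact Complexity and Near-Optimal Size Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fattebert, Jiang, Koch, Pichler, and Wang bound the size of a recursively defined relation by $f(\Pi)\cdot N^w$, where $w$ is an edge-cover width. They obtain $w$ and $f(\Pi)$ from a rewriting that may contain doubly exponentially many adornments. We determine how much of this cost is necessary when arities are part of the input.

Deciding whether a predicate has integral width at most 2 is coNEXPTIME-complete, even for linear programs without constants. For predicates of arity $r$, the best approximation ratio achievable in exponential time is $(1\pm o(1))\ln r$, unless EXPTIME = NEXPTIME. The fractional width problem is only EXPTIME-complete.

Preserving the fractional width can require $2^{\Omega(r^2\log r)}$ adornments, but the true coefficient is much smaller. In a constant-free program, a predicate of fractional width $w>1$ has at most
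$$\Big(a\cdot\frac{w^w}{(w-1)^{w-1}}\Big)^{r}M^w$$
tuples on any database with $M$ facts of arity at most $a$. For every fixed rational $w>1$, this is tight up to a factor polynomial in $r$ whenever $r/w$ is an integer and $a\ge r^2$.

## 1 Introduction

A query optimizer needs bounds on the sizes of the relations it plans to compute. For conjunctive queries, fractional edge covers give asymptotically tight bounds [2, 11]. For select-project-join-union plans, an equivalent plan with the best exponent for intermediate results can be found in exponential time [5]. Fattebert et al. [8] recently extended edge-cover bounds to recursion. They adorn each IDB predicate of a datalog program with conjunctive queries whose union contains it, and prove that their adornments have the least possible integral edge-cover width.

For an IDB predicate of arity $r$ over $m$ EDB predicates of arity at most $a$, their bound on the number of adornments contains the factor $2^{m((r+1)^a-1)}$. This number governs the time needed to find the width. It is also the coefficient of their size bound with fractional exponent, since the proof of their singly exponential coefficient uses integral covers. They show that counting adornments is #P-hard, but give no lower bound for computing the width.

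We study how far both the running time and the coefficient can be reduced. A small program shows where the difficulty of the integral width comes from.

**Example 1.1.** Let $\bar x=(x_1,x_2,x_3,x_4)$, and consider the rules
$$
\begin{aligned}
q_0(\bar x)&\gets d(x_1),d(x_2),d(x_3),d(x_4),\\
q_1(\bar x)&\gets q_0(\bar x),\ e(x_1,x_2,\_,\_), &&(A)\\
q_1(\bar x)&\gets q_0(\bar x),\ e(x_1,\_,x_3,\_), &&(B)\\
q_2(\bar x)&\gets q_1(\bar x),\ e(\_,\_,x_3,x_4), &&(\neg A)\\
q_3(\bar x)&\gets q_2(\bar x),\ e(\_,x_2,\_,x_4). &&(\neg B)
\end{aligned}
$$
A derivation of $q_i$ picks one literal from each of the first $i$ clauses of $(A\vee B)\wedge\neg A\wedge\neg B$. Two of its atoms cover $\bar x$ exactly when they stand for opposite literals. Thus $q_2$ has integral width 3, because the first two clauses are satisfiable. The predicate $q_3$ has integral width 2, because the whole formula is not.

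A head of arity $r$ has room for about $2^r/\sqrt r$ Boolean variables, and recursion can run through exponentially many clauses. We use this to show that deciding whether the integral width is at most 2 is coNEXPTIME-complete. Under the Exponential Time Hypothesis (ETH), the optimal dependence on the arity is $2^{\Theta(2^r/\sqrt r)}$, apart from the cost of grounding the rules. Unless EXPTIME = NEXPTIME, no exponential-time adornment procedure even comes within a factor $(1-\varepsilon)\ln r$ of the optimal integral width.

The fractional width can be computed in exponential time, and in polynomial space for linear programs. This yields an exponential-time adornment procedure with the matching ratio $1+\ln r$.

For the coefficient, we show that counting adornments cannot give the right answer. A program with four rules needs $2^{\Omega(r^2\log r)}$ adornments to retain its fractional width. We therefore prove a version of the AGM bound [2] in which every output tuple may use its own fractional cover. For constant-free programs, it gives the coefficient $(a\gamma(w))^r m^w$, where
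$$\gamma(w)=\frac{w^w}{(w-1)^{w-1}}<2.72\,w,\qquad \gamma(1)=1.$$
Random databases show that the base $a\gamma(w)$ is optimal for fixed rational $w>1$ and $a\ge r^2$. For instance, over one EDB relation, integral width 2 allows at most $(2a)^rN^2$ tuples. Fractional width 2 allows $(4a)^rN^2$ tuples, up to a factor polynomial in $r$.

We proceed in the following order.

- Section 2 fixes notation and restates both widths in terms of derived tuples.
- Section 3 computes the widths without generating adornments.
- Section 4 proves matching lower bounds and the hardness of approximation.
- Section 5 treats the construction of adornments and their number.
- Section 6 proves the new size bound and its tightness.

## 2 Preliminaries

*Datalog.* Programs are positive and safe, and may contain constants unless stated otherwise. A program is *linear* if no rule body has more than one IDB atom. The symbol "$\_$" stands for a fresh variable. We write $q(D)$ for the relation derived for the IDB predicate $q$ on a finite database $D$.

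Throughout, $r\ge1$ is the arity of $q$. The program $\Pi$ has length $\|\Pi\|$, has $\kappa$ constants, and has at most $v\ge1$ variables per rule. It uses $m$ EDB predicates of arity at most $a$. The database has at most $N$ tuples per relation and $M\le mN$ facts in total. Exponential time means time $2^{\mathrm{poly}(\|\Pi\|)}$.

*Covers.* A *fractional cover* of a finite set $V$ by a set family assigns nonnegative weights to the members so that the members containing any given element of $V$ have total weight at least 1. The cover is *integral* if all weights are 0 or 1. We denote the least total weights by $\mathrm{cov}^*$ and $\mathrm{cov}$, respectively. If $1\le|V|\le r$, then $\mathrm{cov}^*\le\mathrm{cov}\le(1+\ln r)\,\mathrm{cov}^*$ [16].

*Adornments.* An *adornment* of $q$ is a safe rule $\rho$ with head predicate $q$ and a body of constant-free EDB atoms. Its integral or fractional *width* is the cover number of its head variables by the variable sets of its body atoms. An *EDB-bounded* program has IDB predicates $q_\rho$ such that, on every database, each tuple derived for $q_\rho$ is also produced by $\rho$. It is *equivalent* to $\Pi$ if $q(D)=\bigcup_\rho q_\rho(D)$ for all $q$ and $D$.

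Let $\Pi'$ be the output of Algorithm 1 of [8] with the parameters $g_{\sf out}$ and $h_{\sf eq}$. We use two facts about it.

1. $\Pi'$ is EDB-bounded and equivalent to $\Pi$ [8, Theorem 3.13].
2. Each adornment in $\Pi'$ comes from a proof tree whose atoms may contain variables. The root gives the head and the leaves give the body. Body arguments other than head variables are then replaced by "$\_$", and atoms implied by another atom are deleted [8, Lemma A.3].

We write $\mathsf{ew}(q)$ and $\mathsf{ew}^*(q)$ for the largest integral and fractional width of an adornment of $q$ in $\Pi'$. We put $\mathsf{ew}(\Pi)=\max_q\mathsf{ew}(q)$. An empty maximum is 0.

For $\bar t\in q(D)$, let $\mathrm{val}(\bar t)$ be the set of entries of $\bar t$ that are not constants of $\Pi$. Let $\mathrm{cov}_D(\bar t)$ and $\mathrm{cov}^*_D(\bar t)$ be the cover numbers of $\mathrm{val}(\bar t)$ by the value sets of the facts of $D$.

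**Lemma 2.1.** *We have $\mathsf{ew}(q)=\max\mathrm{cov}_D(\bar t)$ and $\mathsf{ew}^*(q)=\max\mathrm{cov}^*_D(\bar t)$, where the maxima range over all $D$ and $\bar t\in q(D)$. No equivalent EDB-bounded program gives $q$ a smaller integral or fractional width.*

*Proof.* This is the argument of [8, Theorem 5.8], which works for both kinds of cover. Suppose an adornment $\rho$ produces $\bar t$ on $D$ and has no head constant in $\mathrm{val}(\bar t)$. Its match sends any cover of the head variables to a cover of $\mathrm{val}(\bar t)$ of no larger weight. By fact 1, the maxima are at most the widths.

Conversely, take an adornment in $\Pi'$ and replace the variables of its proof tree by distinct fresh values. The leaves form a database $D$ and the root gives $\bar t\in q(D)$. By fact 2, the cover numbers of $\bar t$ equal the widths of the adornment.

The fresh values can be chosen to avoid the constants of any other equivalent EDB-bounded program. The first observation then gives the last claim. ∎

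The fractional width is the exact exponent of the worst-case size. To see this, take $D$ and $\bar t$ attaining it, and let $\alpha$ be an optimal solution of the dual linear program. As in [2], replace each $u\in\mathrm{val}(\bar t)$ by $\lceil n^{\alpha_u}\rceil$ copies, and each fact by all its copies. This gives $O(n)$ facts and at least $n^{\mathsf{ew}^*(q)}$ derived tuples.

## 3 Computing Widths without Adornments

This section replaces the enumeration of adornments by the evaluation of $\Pi$ on databases with a small domain.

**Definition 3.1 (feasible family).** Let $C$ be the set of constants of $\Pi$. Let $V$ be a set of at most $r$ other values, and let $\star$ be one more value. Let $\mathcal F\subseteq2^V$ be closed under subsets and contain all sets of size at most 1. The database $D_{\mathcal F}$ consists of all EDB facts over $V\cup C\cup\{\star\}$ whose set of values from $V$ belongs to $\mathcal F$. We call $\mathcal F$ *feasible* if some $\bar t\in q(D_{\mathcal F})$ has $\mathrm{val}(\bar t)=V$.

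Only the size of $V$ matters, so there are $r+1$ choices for it. Enlarging a feasible family keeps it feasible.

**Lemma 3.2.** *The widths $\mathsf{ew}(q)$ and $\mathsf{ew}^*(q)$ are the maxima of $\mathrm{cov}(\mathcal F)$ and $\mathrm{cov}^*(\mathcal F)$ over all feasible $\mathcal F$. Given a membership oracle for $\mathcal F$, feasibility can be tested in time $\|\Pi\|^{O(v)}$. For linear $\Pi$, it can be tested in polynomial space.*

*Proof.* Given $\bar t\in q(D)$, put $V=\mathrm{val}(\bar t)$. Let $\mathcal F$ consist of $\emptyset$ and all subsets of $V$ that occur together in a fact of $D$. It has the same cover numbers as $\bar t$. Sending all values outside $V\cup C$ to $\star$ maps $D$ into $D_{\mathcal F}$ and preserves proof trees. Hence $\mathcal F$ is feasible.

Conversely, if $\bar t$ witnesses the feasibility of $\mathcal F$, its cover numbers in $D_{\mathcal F}$ are at least those of $\mathcal F$. Lemma 2.1 now gives the first claim.

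The domain has at most $r+\kappa+1$ values, so there are $\|\Pi\|^{O(v)}$ ground rules. Their EDB atoms are checked with the oracle, and their least fixpoint is computed in time polynomial in their number. For linear $\Pi$, we guess a derivation one fact at a time and apply Savitch's theorem. ∎

**Theorem 3.3.**

1. *Deciding $\mathsf{ew}(q)\le k$ is in coNEXPTIME. The value $\mathsf{ew}(q)$ can be computed in time $2^{O(2^r/\sqrt r)}\cdot\|\Pi\|^{O(v)}$.*
2. *The value $\mathsf{ew}^*(q)$ can be computed in exponential time, and in polynomial space if $\Pi$ is linear.*

*Proof.* (1) Dynamic programming over subsets finds $\mathrm{cov}(\mathcal F)$ in time $2^{O(r)}$. To certify $\mathsf{ew}(q)>k$, guess a feasible $\mathcal F$ with $\mathrm{cov}(\mathcal F)>k$.

For the deterministic bound, an $s$-element set has at most $3^{\binom{s}{\lfloor s/2\rfloor}}$ families closed under subsets [12]. Enumerate them by deciding membership in order of increasing set size, admitting a set only if all its proper subsets were admitted. This search has no dead ends.

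(2) For $\alpha\in[0,1]^V$, write $\alpha(I)=\sum_{u\in I}\alpha_u$ and $\mathcal F_\alpha=\{I:\alpha(I)\le1\}$. By duality,
$$\mathrm{cov}^*(\mathcal F)=\max\{\alpha(V):\mathcal F\subseteq\mathcal F_\alpha\}.$$
The maximum is attained at a vertex of a polytope with a 0/1 constraint matrix. By Cramer's rule, its coordinates have a common denominator of at most $r!$.

If $\mathcal F\subseteq\mathcal F_\alpha$ and $\mathcal F$ is feasible, then so is $\mathcal F_\alpha$. Also, $\mathrm{cov}^*(\mathcal F_\alpha)\ge\alpha(V)$. Hence $\mathsf{ew}^*(q)$ is the largest $\alpha(V)$ among vectors with such a denominator for which $\mathcal F_\alpha$ is feasible. Each vector has polynomially many bits, so we can try them all. ∎

## 4 Lower Bounds for Computing Widths

We now show that each bound in Theorem 3.3 is tight, and then turn to approximation.

### 4.1 Generating Rule Bodies by Recursion

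A *pattern* is an atom $e(u_1,\dots,u_a)$ with each $u_j\in\{x_1,\dots,x_r,\_\}$. Its *trace* is the set of all $i$ such that $x_i$ occurs in it. For a set $B$ of patterns, let $R_B$ be the rule
$$q(x_1,\dots,x_r)\gets d(x_1),\dots,d(x_r),\ \textstyle\bigwedge B .$$
The next lemma adapts the usual simulation of Turing machines in datalog [7] so that a run produces a rule body.

**Lemma 4.1.** *Fix a nondeterministic polynomial-space machine that prints patterns on an unbounded write-only tape. Its input includes $r\ge2$ and $a$ in unary. From an input, one can construct in polynomial time a constant-free linear program with these properties.*

1. *A tuple whose entries are not all equal is in $q(D)$ if and only if $R_B$ produces it for the output $B$ of some accepting run.*
2. *If there is an accepting run, then $\mathsf{ew}(q)$ and $\mathsf{ew}^*(q)$ are the largest integral and fractional widths of these rules $R_B$. Otherwise both are at most 1.*

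*Proof.* For a given input, we may assume a binary work tape of polynomial length $S$ with initial contents $b_1,\dots,b_S$. We allow polynomially many control states, which record the head position. Printing uses two kinds of transition. A transition *new* starts a pattern of wildcards. A transition *set*$(j,i)$ puts $x_i$ at position $j$ of the current pattern, and is used at most once per position.

For each state $s$, introduce a predicate $c_s(\bar x,\bar u,\bar y)$. The block $\bar u$ has $a$ arguments, and $\bar y$ has $r$ arguments for each tape cell. We encode bits as
$$\langle0\rangle=(x_1,x_2,\dots,x_r),\qquad\langle1\rangle=(x_1,x_1,\dots,x_1).$$
The rules are as follows, where $s\to s'$ ranges over the transitions of the indicated kind:
$$
\begin{aligned}
c_{s_0}(\bar x,(x_1,\dots,x_1),\langle b_1\rangle,\dots,\langle b_S\rangle)&\gets d(x_1),\dots,d(x_r)&&\text{(start)}\\
c_{s'}(\bar x,\bar u,\dots\langle b'\rangle\dots)&\gets c_s(\bar x,\bar u,\dots\langle b\rangle\dots)&&\text{(read $b$, write $b'$)}\\
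c_{s'}(\bar x,\bar u',\bar y)&\gets c_s(\bar x,\bar u,\bar y),\ e(\bar u')&&\text{(new)}\\
c_{s'}(\bar x,\bar u[j:=x_i],\bar y)&\gets c_s(\bar x,\bar u[j:=x_i],\bar y)&&\text{(set)}\\
q(\bar x)&\gets c_s(\bar x,\bar u,\bar y)&&\text{($s$ accepting).}
\end{aligned}
$$
The value $\bar t$ of $\bar x$ is the same throughout a derivation. If its entries are not all equal, the two bit codes differ. By induction on its length, a derivation is then exactly a run together with one $e$-fact for each printed pattern that matches the pattern under $\bar x\mapsto\bar t$. This proves (1).

A derived tuple with all entries equal is covered by one $d$-fact. Any other derived tuple has cover numbers at most the widths of some $R_B$. Replacing the variables of $R_B$ by distinct values attains these widths. Thus (2) follows from Lemma 2.1. ∎

### 4.2 Exact Width

We reduce from Succinct 3SAT, which is NEXPTIME-complete [18]. An instance is a circuit of size $n$ that lists, by index, the clauses of a 3-CNF $\Phi$ with at most $2^n$ variables and clauses. ETH [15] implies that ordinary 3SAT with $\nu$ variables has no $2^{o(\nu)}$-time algorithm. Compressing these variables into a parameter of size $O(\log\nu)$ is a known route to doubly exponential lower bounds [6].

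**Theorem 4.2.**

1. *Deciding $\mathsf{ew}(q)\le2$ and deciding $\mathsf{ew}(\Pi)\le4$ are coNEXPTIME-complete, even for constant-free linear programs.*
2. *Under ETH, $\mathsf{ew}(q)\le2$ cannot be decided in time $2^{o(2^r/\sqrt r)}\cdot\|\Pi\|^{O(v)}$. This holds even for non-recursive, constant-free linear programs with all arities at most $r$.*
3. *Deciding $\mathsf{ew}^*(q)\le k$ is EXPTIME-complete, and PSPACE-complete for linear programs.*

*Proof.* Membership follows from Theorem 3.3.

For a formula $\Phi$ with $\nu$ variables, choose an even $r\ge4$ with $\binom{r-1}{r/2-1}\ge\nu$, and put $a=r$. Assign to the $j$-th variable the $j$-th subset of $[r]=\{1,\dots,r\}$ that has size $r/2$ and contains 1, in lexicographic order. Assign the complement to its negation. For a literal $\ell$, let $P_\ell$ be the pattern with $x_i$ at each position $i$ in the set assigned to $\ell$, and wildcards elsewhere.

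No assigned set covers $[r]$ alone. Two assigned sets or singletons cover $[r]$ exactly when they belong to opposite literals. So if $B$ contains the pattern of one chosen literal per clause, then $R_B$ has integral width 2 when the choice is contradictory, and at least 3 otherwise.

(1) Take $r=O(n)$ divisible by 6. A polynomial-space machine can go through the clauses of a succinct formula, guess a literal $\ell$ in each, and print $P_\ell$. By Lemma 4.1, $\mathsf{ew}(q)\le2$ if and only if $\Phi$ is unsatisfiable.

For $\mathsf{ew}(\Pi)$, replace the body of the start rule by three atoms of a new EDB predicate that partition $\bar x$ into thirds. A third cannot belong to a cover of size 2. Hence $\mathsf{ew}(q)$ is now 2 if $\Phi$ is unsatisfiable and 3 otherwise. Each $c_s$ has width at most 4, because its values come from $\bar x$ and at most one $e$-fact.

Add the rule $q'(\bar x,z,z')\gets q(\bar x),d'(z),d'(z')$ with a new EDB predicate $d'$. Then $\mathsf{ew}(q')=\mathsf{ew}(q)+2$. So $\mathsf{ew}(\Pi)\le4$ if and only if $\Phi$ is unsatisfiable.

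(2) Given an explicit formula without repeated clauses, take the least admissible $r$. Then $2^r/\sqrt r=\Theta(\nu)$. As in Example 1.1, use the rule $q_0(\bar x)\gets d(x_1),\dots,d(x_r)$, and add $q_i(\bar x)\gets q_{i-1}(\bar x),P_\ell$ for each literal $\ell$ of clause $i$. The last predicate has width at most 2 exactly when $\Phi$ is unsatisfiable. Since $\|\Pi\|=\nu^{O(1)}$ and $v=O(\log\nu)$, the stated running time would be $2^{o(\nu)}$.

(3) It is EXPTIME-hard to decide whether a given program derives a ground atom $G$ from given facts [7]. Turn each fact $F$ into a rule $F\gets d(z)$ with a new EDB predicate $d$, and add $q(x,y)\gets G,d(x),d(y)$. We may first delete all rules that depend on predicates with neither facts nor rules. Then $\mathsf{ew}^*(q)$ is 2 if $G$ is derivable and 0 otherwise.

For linear programs, apply Lemma 4.1 with $r=2$ to a machine that decides a PSPACE-complete language and prints nothing. ∎

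### 4.3 Approximate Width

The next reduction uses a set system in the style of Lund and Yannakakis [17] and Feige [9]. It needs no probabilistically checkable proofs, because the width is a maximum over derivations and a single contradiction in a derivation already gives a small cover.

**Theorem 4.3.** *For every $\varepsilon\in(0,1)$ there is an integer $k$ such that it is NEXPTIME-hard to distinguish $\mathsf{ew}(q)>(1-\varepsilon)k\ln r$ from $\mathsf{ew}(q)\le k$, even for constant-free linear programs.*

*Proof.* Fix $k=2^h\ge2$ and an integer $c\ge3$ with $(1-1/k)(1-2/c)\ge1-\varepsilon$. Let $\Phi$ be a succinct formula of size $n$, padded so that $n$ is large. Put $r=a=n^c$, and let $L$ be the largest integer with
$$r(1-1/k)^L\ge n^2.$$
Then $L=O(\log n)$. Since $\ln\frac{k}{k-1}\le\frac1{k-1}$, maximality of $L$ gives
$$L+1>(k-1)(1-2/c)\ln r\ge(1-\varepsilon)k\ln r.\tag{1}$$

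*The set system.* Take $h$ copies of $\Phi$ on disjoint variables. A *term* is a conjunction of $h$ literals, one from each copy. A set of terms is *consistent* if one assignment satisfies all of them. Call a list of assignments $y_1,\dots,y_r$ *good* if, for every consistent set $\Theta$ of at most $L$ terms, more than $L$ of the $y_i$ satisfy no term of $\Theta$.

We show that some good list has a short description. Identify the variables of the copies with distinct elements of $\mathrm{GF}(2^{n+h})$. Independently for each $i$, choose a random polynomial of degree less than $hL$. Let $y_i$ assign to each variable the first bit of the value of this polynomial. Then $y_i$ is uniform on any $hL$ variables.

Fix a consistent $\Theta$ with at most $L$ terms. It mentions at most $hL$ variables, and after flipping some of them, all its terms are monotone. Each term is false with probability $1-1/k$. By Harris's inequality [13], decreasing events in a product space are positively correlated. So $y_i$ falsifies every term of $\Theta$ with probability at least $(1-1/k)^L$.

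The expected number of such $i$ is therefore at least $n^2$. By Chernoff's bound, the number exceeds $n^2/2\ge L$ except with probability at most $\exp(-n^2/8)$. There are only $2^{O(n\log n)}$ sets $\Theta$, so some choice of polynomials gives a good list.

The polynomials take polynomially many bits in total, and goodness can be checked by exhaustive search in polynomial space. Our machine starts by finding the lexicographically first good choice. For a conjunction of literals $\theta$, put $I_\theta=\{i:y_i\models\theta\}$.

*The machine.* The machine calls $\mathrm{Gen}(0,\mathsf{true})$ and accepts. The procedure $\mathrm{Gen}(j,\theta)$ works as follows.

- If $j=h$, print a pattern with trace $I_\theta$.
- Otherwise, for each clause of copy $j+1$, guess one of its literals $\ell$ and call $\mathrm{Gen}(j+1,\theta\wedge\ell)$.

The recursion has constant depth, so Lemma 4.1 applies.

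*Unsatisfiable case.* In any run, each call with $j<h$ guesses two opposite literals $\ell$ and $\neg\ell$. We have $I_\theta=I_{\theta\wedge\ell}\cup I_{\theta\wedge\neg\ell}$. By downward induction on $j$, at most $2^{h-j}$ printed traces cover $I_\theta$. Hence $\mathsf{ew}(q)\le k$.

*Satisfiable case.* Consider a run that guesses only literals true under a fixed satisfying assignment. Its terms are consistent. Any $L$ of its traces miss more than $L$ elements of $[r]$, and $L$ singletons cannot cover those. Hence $\mathsf{ew}(q)\ge L+1$, and (1) completes the proof. ∎

## 5 Constructing and Minimizing EDB-Bounded Programs

Singly exponentially many adornments suffice to preserve the integral width [8, Section 6]. In [8], they are found by first constructing all of $\Pi'$, and the minimization may increase the fractional width. This section determines what can be constructed in exponential time and how many adornments the fractional width needs.

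**Theorem 5.1.** *In exponential time, one can construct an EDB-bounded program equivalent to $\Pi$ in which every IDB predicate $q$ of arity $r\ge1$ has*

- *fractional width $\mathsf{ew}^*(q)$,*
- *integral width at most $(1+\ln r)\,\mathsf{ew}(q)$, and*
- *at most $(r+\kappa)^r\,(1+m(r+1)^a)^r$ adornments.*

*Unless EXPTIME = NEXPTIME, there is no $\varepsilon>0$ for which an exponential-time construction guarantees integral width at most $(1-\varepsilon)\ln r\cdot\mathsf{ew}(q)$ for all large $r$.*

*Proof.* Compute $\mathsf{ew}^*(q)$ for each $q$ by Theorem 3.3. Let $\mathcal A_q$ consist of all adornments of $q$ that satisfy three conditions:

- the head uses only $x_1,\dots,x_r$ and constants of $\Pi$;
- the body has at most $r$ atoms over head variables and wildcards;
- the fractional width is at most $\mathsf{ew}^*(q)$.

The body may be empty if the head has no variables. The size of $\mathcal A_q$ obeys the stated bound.

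Every $\bar t\in q(D)$ is produced by some member of $\mathcal A_q$. Indeed, a basic optimal fractional cover of $\mathrm{val}(\bar t)$ uses at most $r$ facts. Replace the values in $\mathrm{val}(\bar t)$ by variables, and all other values in these facts by wildcards.

Now take each rule of $\Pi$ and choose, in every possible way, an adornment from these sets for its head and for each IDB body atom. Rename the adornments apart and simultaneously unify each of these atoms with the head of its adornment. If this succeeds, output the instantiated adorned rule, with the instantiated body of its head adornment appended.

The appended atoms make the program EDB-bounded. It derives only tuples that $\Pi$ derives. By induction on proof trees, $q_\rho(D)$ contains every tuple of $q(D)$ that $\rho$ produces. So the programs are equivalent. The width claims follow from Lemma 2.1 and $\mathrm{cov}\le(1+\ln r)\,\mathrm{cov}^*$.

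For the last statement, the integral width of $q$ in an output of exponential size can be computed in exponential time. By Lemma 2.1, it is at least $\mathsf{ew}(q)$. The assumed guarantee would therefore separate the two cases of Theorem 4.3. ∎

For $m=1$, $\kappa=0$, and $a\le r$, this construction uses $2^{O(r^2\log r)}$ adornments. That is optimal up to the constant in the exponent.

**Theorem 5.2.** *For $r\ge3$, consider the program*
$$
\begin{aligned}
p(x_1,\dots,x_{r-1})&\gets e(x_1,\dots,x_{r-1}),\\
p(x_2,x_1,x_3,\dots,x_{r-1})&\gets p(x_1,\dots,x_{r-1}),\\
p(x_2,\dots,x_{r-1},x_1)&\gets p(x_1,\dots,x_{r-1}),\\
q(x_1,\dots,x_r)&\gets\textstyle\bigwedge_{i=1}^r p(x_1,\dots,x_{i-1},x_{i+1},\dots,x_r).
\end{aligned}
$$
*It has $\mathsf{ew}^*(q)=r/(r-1)$. Every equivalent EDB-bounded program that gives $q$ this fractional width has at least $((r-1)!)^r$ adornments of $q$.*

*Proof.* The relation $p$ consists of all permutations of tuples of $e$. Each tuple of $q$ is thus covered by $r$ facts with weight $1/(r-1)$ each.

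Assume that the values $1,\dots,r$ are not constants of the adorned program. For each $i$, choose an ordering of $[r]\setminus\{i\}$, and let $D$ consist of the resulting $r$ facts. There are $((r-1)!)^r$ such databases. In each of them, $(1,\dots,r)\in q(D)$ has fractional cover number $r/(r-1)$. This gives the value of $\mathsf{ew}^*(q)$.

Let $\rho$ be an adornment that produces this tuple on $D$. Its head consists of distinct variables $x_1,\dots,x_r$. Take a fractional cover of them of weight at most $r/(r-1)$. Each atom contains at most $r-1$ head variables, so summing the $r$ covering constraints forces equality throughout. Every atom of positive weight contains exactly $r-1$ head variables, every head variable receives weight exactly 1, and the total weight is $r/(r-1)>1$.

Hence, for each $i$, some atom of $\rho$ consists of exactly the head variables other than $x_i$. Every such atom must match the unique fact of $D$ that omits $i$, so it spells out the $i$-th ordering. Thus $\rho$ determines $D$, and different databases need different adornments. ∎

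## 6 Size Bounds with Near-Optimal Coefficients

By Theorem 5.2, charging $N^w$ to each adornment can give a coefficient of $2^{\Omega(r^2\log r)}$, however the adornments are chosen. Here we bound their union directly.

### 6.1 Covers That Depend on the Tuple

The AGM bound, and the related counting results of Friedgut and Kahn [10] and of Chao and Yu [4], concern one fixed pattern. The proof below applies the chain-rule proof of Shearer's lemma [19] to individual tuples. Abo Khamis, Ngo, and Suciu [1, Lemma 4.4] also prove a pointwise form of such inequalities, with measures constructed for a given choice of weights. We need one measure that serves all covers at once.

A *partial tuple* $\varphi$ assigns values to a set $\mathrm{dom}\,\varphi\subseteq[r]$, whose size we denote by $|\varphi|$. We write $\varphi\subseteq\bar t$ if $\bar t$ extends $\varphi$. For a set $P$ of partial tuples, a *cover of $\bar t$ from $P$* is a fractional cover $(c_\varphi)$ of $[r]$ by the domains of those $\varphi\in P$ with $\varphi\subseteq\bar t$.

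**Lemma 6.1.** *Let $X$ be a finite nonempty set of $r$-tuples. Let $\mu$ be a probability distribution whose support is a finite set $P$ of partial tuples. There is a $\bar t\in X$ such that every cover $(c_\varphi)$ of $\bar t$ from $P$ satisfies*
$$|X|\le\prod_\varphi\mu(\varphi)^{-c_\varphi}.$$

*Proof.* Under the uniform distribution on $X$, let $p_i(\bar t)$ be the probability that entry $i$ equals $t_i$, given that the earlier entries are $t_1,\dots,t_{i-1}$. Then $\prod_ip_i(\bar t)=1/|X|$ for all $\bar t\in X$. Define
$$Z_\varphi(\bar t)=\mathbf 1[\varphi\subseteq\bar t]\prod_{i\in\mathrm{dom}\,\varphi}\frac1{p_i(\bar t)}.$$
Its expectation is
$$\mathbb E\,Z_\varphi=\sum_{\bar t\in X,\ \varphi\subseteq\bar t}\ \ \prod_{i\notin\mathrm{dom}\,\varphi}p_i(\bar t).$$
Consider a process that builds a tuple from left to right. At positions in $\mathrm{dom}\,\varphi$ it copies $\varphi$, and elsewhere it samples from the conditional distribution given the current prefix. It aborts if the prefix has no extension in $X$. The sum above is the probability that it does not abort. Hence $\mathbb E\,Z_\varphi\le1$.

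It follows that some $\bar t\in X$ has $\sum_\varphi\mu(\varphi)Z_\varphi(\bar t)\le1$. For this tuple, $Z_\varphi(\bar t)\le1/\mu(\varphi)$ holds for all $\varphi\in P$ simultaneously. Since $1/p_i(\bar t)\ge1$, every cover of $\bar t$ satisfies
$$|X|=\prod_i\frac1{p_i(\bar t)}\le\prod_{\varphi\subseteq\bar t}Z_\varphi(\bar t)^{c_\varphi}\le\prod_{\varphi\subseteq\bar t}\mu(\varphi)^{-c_\varphi}.\qquad∎$$

**Example 6.2.** Suppose all adornments of $q$ have head $q(x_1,\dots,x_r)$ and fractional width at most $w$. Suppose their bodies are drawn from a common set of $\tau$ atoms over head variables and wildcards. Summing over adornments gives the bound $2^\tau N^w$. However, the matches of the $\tau$ atoms form at most $\tau N$ partial tuples. Lemma 6.1 with uniform $\mu$ therefore gives $|q(D)|\le(\tau N)^w$.

To obtain the optimal base, we weight partial tuples by their length.

**Lemma 6.3.** *Let $P$ be a finite nonempty set of partial tuples that is closed under restriction. Suppose each tuple of $X$ has a cover from $P$ of weight at most $w$. Then, for every $\lambda>0$,*
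$$|X|\le\lambda^{-r}\Lambda^w,\qquad\text{where }\Lambda=\sum_{\varphi\in P}\lambda^{|\varphi|}.$$

*Proof.* Assume $X\ne\emptyset$ and apply Lemma 6.1 with $\mu(\varphi)=\lambda^{|\varphi|}/\Lambda$. Take a cover of weight at most $w$ of the resulting tuple.

If a position $i$ receives weight above 1, move the excess from partial tuples defined at $i$ to their restrictions that omit $i$. This changes neither the total weight nor the weight at other positions. We may thus assume that every position receives weight exactly 1, so that $\sum_\varphi c_\varphi|\varphi|=r$.

Lemma 6.1 now gives $|X|\le\lambda^{-r}\Lambda^{\sum c_\varphi}$. Finally, $\Lambda\ge1$ because $P$ contains the empty partial tuple. ∎

### 6.2 The Upper Bound

Write $T_j=\binom rj\,a(a-1)\cdots(a-j+1)$. This is the number of patterns in which $j$ head variables occur once each and all other arguments are wildcards.

**Theorem 6.4.** *Let $w\ge\max\{1,\mathsf{ew}^*(q)\}$, and let $D$ have $M\ge1$ facts. Then*
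$$|q(D)|\le\big(\kappa+a\gamma(w)\big)^r\,M^w.\tag{2}$$
*If $\Pi$ is constant-free and $k=r/w$ is an integer with $k\le a$, then the number of tuples in $q(D)$ with pairwise distinct entries is at most*
$$\big((r+1)\,T_k\,M\big)^w.\tag{3}$$

*Proof.* We prove (2) for $w>1$. The case $w=1$ follows by continuity.

Group the tuples of $q(D)$ by which positions hold constants of $\Pi$, and by which constants these are. Fix a group with $s$ remaining positions, and view it as a set $X$ of $s$-tuples. Let $P$ consist of the partial $s$-tuples whose values all occur in a single fact of $D$.

The set $P$ is closed under restriction. Each fact in a cover of $\mathrm{val}(\bar t)$ yields a member of $P$, namely the restriction of $\bar t$ to the remaining positions whose values occur in that fact. By Lemma 2.1, each tuple of $X$ therefore has a cover from $P$ of weight at most $w$.

For a given fact, each position is either undefined or takes one of at most $a$ values. So $\Lambda\le M(1+a\lambda)^s$. Lemma 6.3 with $\lambda=1/(a(w-1))$ gives
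$$|X|\le\big(a(w-1)\big)^s\Big(\frac w{w-1}\Big)^{sw}M^w=\big(a\gamma(w)\big)^sM^w.$$
This also holds for $s=0$. There are at most $\binom rs\kappa^{r-s}$ groups for each $s$, and summing gives (2).

For (3), keep only the injective partial tuples in $P$. Then $\Lambda\le M\sum_{j\le\min(r,a)}T_j\lambda^j$. The ratio $T_{j+1}/T_j=(r-j)(a-j)/(j+1)$ decreases with $j$. Hence, for $\lambda=T_{k-1}/T_k$, the summand with $j=k$ is a largest one, and $\Lambda\le(r+1)MT_k\lambda^k$. Since $kw=r$, the powers of $\lambda$ cancel in Lemma 6.3. ∎

As $M\le mN$, one may take $f(\Pi)=(\kappa+a\gamma(w))^rm^w$ in the size bound of [8], with the fractional width as the exponent.

### 6.3 Tightness

The tight instances in [8] consist of facts with pairwise disjoint values. Ours are random, with facts that overlap just enough for a constant fraction of all tuples to have a small fractional cover. We first show that few random sets suffice for such a cover.

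We use the $\varepsilon$-net theorem [3, 14]. For a family of events of VC dimension at most $r$ in a finite probability space, $O((r/\varepsilon)\log(2/\varepsilon))$ independent samples suffice to hit, with probability at least $1/2$, every event that has probability at least $\varepsilon$.

**Lemma 6.5.** *For every rational $w>1$ there is an integer $K_0\ge4$ with the following property. If $k=r/w$ is an integer, then with probability at least $1/2$, a list of $K_0r$ independent uniform $k$-subsets of $[r]$ admits a fractional cover of $[r]$ of weight $w$.*

*Proof.* Write $w=b/b'$ in lowest terms, so that $b$ divides $r$. Fix $y\in\mathbb R^r$ with $\sum_iy_i=0$. Partition $[r]$ uniformly at random into $b$ equal blocks arranged in a cycle. Each of the $b$ unions of $b'$ consecutive blocks is a uniform $k$-set $I$. Their values $y(I)=\sum_{i\in I}y_i$ sum to zero, so at least one is nonnegative. Hence a uniform $k$-set satisfies $y(I)\ge0$ with probability at least $1/b$.

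Homogeneous halfspaces in $\mathbb R^r$ have VC dimension $r$. Choose $K_0$ by the $\varepsilon$-net theorem with $\varepsilon=1/b$. With probability at least $1/2$, every $y$ with sum zero then has a sampled set $I$ with $y(I)\ge0$.

In that event, $(k/r,\dots,k/r)$ is a convex combination of the incidence vectors of the sampled sets. Otherwise, a separating hyperplane would give $y'$ with $y'(I)<(k/r)\,y'([r])$ for all sampled $I$. Subtracting the mean of $y'$ from each coordinate would give a vector of sum zero that is negative on all samples, a contradiction.

Multiplying the convex combination by $r/k=w$ yields the cover. ∎

**Theorem 6.6.** *For every rational $w>1$ there is a constant $K$ with the following property. Let $k=r/w$ be an integer and let $a\ge k$. There is a constant-free program with one EDB predicate, of arity $a$, and one IDB predicate $q$, of arity $r$, such that $\mathsf{ew}^*(q)=w$. For all sufficiently large $N$, some database with at most $N$ facts yields at least*
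$$\Big(\frac{T_k\,N}{Kr}\Big)^w$$
*tuples of $q$ with pairwise distinct entries. If $a\ge r^2$, this number is at least*
$$\frac{(a\gamma(w))^r}{(4Kr^2)^w}\,N^w.$$

Thus, for fixed $w$ and integral $r/w$, bound (3) is tight up to a factor polynomial in $r$ for every $a\ge k$. The same holds for (2) when $\kappa=0$ and $a\ge r^2$.

*Proof.* Consider the patterns in which $k$ head variables occur once each and all other arguments are wildcards. Include the rule $q(x_1,\dots,x_r)\gets\bigwedge B$ for every set $B$ of at most $r$ such patterns whose traces admit a fractional cover of weight $w$. Such sets exist, as the $r$ cyclic intervals of length $k$ show. No cover by $k$-sets has weight below $r/k$, so $\mathsf{ew}^*(q)=w$.

Put $L=K_0r$, and let $n$ be the largest integer with $n^k\le T_kN/(4L)$. Let $e$ consist of $N$ independent uniform samples from $[n]^a$.

Fix $\bar t\in[n]^r$ with distinct entries. Call a sample a *hit* if exactly $k$ entries of $\bar t$ occur in it, each of them once. For large $N$, the probability of a hit is
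$$T_k\,n^{-k}(1-r/n)^{a-k}\ge\frac{T_k}{2n^k}\ge\frac{2L}N.$$
The number of hits is binomial with mean at least $2L\ge8$. By Chebyshev's inequality, there are at least $L$ hits with probability at least $1/2$.

Condition on which samples are hits. By symmetry, the sets of positions of $\bar t$ that they contain are independent uniform $k$-subsets of $[r]$. If there are at least $L$ hits, Lemma 6.5 gives a cover of weight $w$ with probability at least $1/2$. A basic such cover uses at most $r$ hits, so one of the rules produces $\bar t$. Altogether, $\bar t\in q(D)$ with probability at least $1/4$.

By linearity of expectation, some database yields at least
$$\frac14\,n(n-1)\cdots(n-r+1)=\Big(\frac14-o(1)\Big)\Big(\frac{T_kN}{4L}\Big)^w$$
such tuples as $N\to\infty$. The first claim follows with $K=20K_0$.

For the second claim, we have
$$\binom rk\ge\frac1{r+1}\cdot\frac{r^r}{k^k(r-k)^{r-k}}=\frac{\gamma(w)^k}{r+1}.$$
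If $a\ge r^2$, then $a(a-1)\cdots(a-k+1)\ge a^k(1-k^2/(2a))\ge a^k/2$. Hence $T_k\ge(a\gamma(w))^k/(4r)$, and $kw=r$ gives the claim. ∎

This program has many rules, but the lower bound does not depend on that. A polynomial-space machine can guess $B$, check the cover, and print $B$. Lemma 4.1 then gives a linear program of size polynomial in $r$ and $a$ with $\mathsf{ew}^*(q)=w$, although its auxiliary predicates may have larger width. For $k\ge2$, adding the relation $d=[n]$, which has $o(N)$ facts, gives the same lower bound.

**Example 6.7.** Take $w=2$, even $r$, and $a=r^2$. In a constant-free program over one EDB relation, a predicate of integral width 2 has at most $(2a)^rN^2$ tuples: choose two facts, and then one of their at most $2a$ values for each position. Since $\gamma(2)=4$, Theorem 6.6 gives a predicate of fractional width 2 with $\Omega((4a)^rN^2/r^4)$ tuples. The two widths can therefore give the same exponent while their worst-case coefficients differ by a factor exponential in the arity. In particular, the Stirling-number bound of [8, Theorem 5.14] does not extend to the fractional width, even when that width is an integer.
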